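# The Nearest Neighbor Rate is Minimax among Equivariant Density Estimates with the Exchange Property

Claude

*Autonomous unpublished manuscript*

Let $S=(X_1,\dots,X_n)$ be an iid. sample from a density $f$ on $R^d$. Write $a_n(x)$ for the distance from $x$ to the $k$-th nearest observation, and $v_d$ for the volume of the unit ball. The nearest neighbor estimate of Loftsgaarden and Quesenberry [1] is

$$\hat f_n(x)=k/(nv_d\,a_n(x)^d).\tag{1}$$

Fix $0<\delta\le1$. Put $\|f\|=\sup_x|f(x)|$ and $[f]=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\delta$. Let $\mathscr F_\delta$ be the family of all densities with $[f]\le1$, and let

$$\rho_n=(\log n/n)^{\delta/(d+3\delta)}.$$

The following is known about uniform convergence.

1. For $d=1$, Chen [2] showed that (1) attains the rate $n^{-\delta/(1+3\delta)}$ up to a logarithmic factor, and that no choice of $k$ improves the exponent.

2. The upper bound can be sharpened to $O(\rho_n)$. See Yang and Zhao [3] for $d=1$, and the finite-sample bounds of Dasgupta and Kpotufe [4] for general $d$. Zhao and Lai [5] obtain faster rates when the first two derivatives of $f$ decay together with $f$.

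3. Kernel estimates attain the better rate $(\log n/n)^{\delta/(d+2\delta)}$, which is minimax. On an interval, the exact minimax constant was found by Korostelev and Nussbaum [6].

Chen's lower bound is a computation with formula (1). One may ask whether his exponent belongs only to this formula, or is forced by some general property of it. Consider the following two properties of an estimate $T(x;S)$, by which we mean an extended real Borel function symmetric in the observations.

**I.** (Equivariance.) $T(ax+b;\,aS+b)=a^{-d}\,T(x;S)$ for all $a>0$, $b\in R^d$.

**II.** (Exchange property.) If two samples $S_1,S_2$ of size $n$ exchange some of their observations, giving samples $S_1',S_2'$ of size $n$, then at every $x$

$$\min\{T(x;S_1'),\,T(x;S_2')\}\le\max\{T(x;S_1),\,T(x;S_2)\}.\tag{2}$$

Thus the estimate does not depend on the unit of measurement, and merely regrouping the data cannot make both new estimates exceed both old ones.

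Property II holds for every estimate of the form $\sup\{\theta:\sum_i G(x,X_i,\theta)\ge0\}$ with $G$ nonincreasing in $\theta$, because an exchange preserves the total of the two sums. It also holds for every functional of the empirical distribution whose value on a pooled sample lies between its values on the two parts. A kernel estimate with fixed bandwidth has II but not I. The estimate (1) has both.

The purpose of this paper is to show that I and II together force the rate $\rho_n$ on $\mathscr F_\delta$, logarithm included. Nothing else is assumed about the form of the estimate. We also find the exact minimax constant of this class.

Put $\gamma=\delta/d$ and, for $z\in R^d$ and $t>0$,

$$q(z)=1-|z|^\delta,\qquad p_t(z)=\max\{t-t^{1+\gamma}|z|^\delta,\,-1\}.$$

Let $\Psi$ be the set of finite sums $\psi=1+\lambda_0q+\sum_{j\ge1}\lambda_jp_{t_j}$ with all $\lambda_j\ge0$. Let $A=\{(d+\delta)/(\delta v_d)\}^{\delta/(d+\delta)}$. Then $(A-|x|^\delta)_+$ is a density, and $A$ is the largest value taken by any member of $\mathscr F_\delta$. Define

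$$\Lambda=\inf_{\psi\in\Psi}\int\psi_+^2,\qquad C^*=\left(\frac{2(d+\delta)A^2}{(d+3\delta)\Lambda}\right)^{\delta/(d+3\delta)}.\tag{3}$$

**Theorem 1** Let $d\ge1$ and $0<\delta\le1$. Then $0<C^*<\infty$. For each $C>C^*$ there are estimates $T_n$ with properties I and II such that

$$\lim_{n\to\infty}\ \sup_{f\in\mathscr F_\delta}P_f(\|T_n-f\|>C\rho_n)=0.\tag{4}$$

For each $C<C^*$, all estimates $T_n$ with properties I and II satisfy

$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr F_\delta}P_f(\|T_n-f\|>C\rho_n)>0.\tag{5}$$

When $d=\delta=1$, $\;C^*=(5702/19683)^{1/4}=0.7336\ldots$

As in [2], the loss already occurs at a density that does not change with $n$, although here it may depend on the sequence of estimates. We give $\mathscr F_\delta$ the $L^1$ metric, in which it is complete.

**Theorem 2** Let $T_n$ have properties I and II. For every $f\in\mathscr F_\delta$ outside a set of the first category, there is $c>0$ such that

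$$\limsup_{n\to\infty}P_f(\|T_n-f\|>c\rho_n)\ge1/400.$$

For such $f$, the relation $\|T_n-f\|=o(\rho_n)$ holds neither a.s. nor in probability.

The kernel estimate shows that I cannot be omitted. Nor can II be restricted to exchanges of single observations.

**Theorem 3** There are estimates $T_n$ which have property I, satisfy (2) whenever one observation is exchanged for one other, and for every $f\in\mathscr F_\delta$ satisfy $\|T_n-f\|=O((\log n/n)^{\delta/(d+2\delta)})$ a.s.

**Proof of Theorem 1** Clearly $\Lambda<\infty$. Suppose that a density $K$ satisfies $\int Kq\ge0$ and $\int Kp_t\ge0$ for all $t$. Then $1\le\int K\psi\le\int K\psi_+$ for $\psi\in\Psi$, so that

$$\Lambda\ge1\Big/\int K^2.\tag{6}$$

The uniform density on the centered ball $B$ of volume $v_d\delta/(d+\delta)$ is such a $K$. Indeed, $q\ge0$ on $B$. Also, either $p_t\ge0$ on $B$, or $\int_B(1+p_t)\ge\int(p_t)_+=v_d\delta/(d+\delta)$. Hence $\Lambda>0$.

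For a constant $C_1>0$, to be specified each time, we write $\varepsilon=C_1\rho_n$ and $m=\varepsilon^{1+d/\delta}$. Then

$$m^\gamma=\varepsilon^{1+\gamma},\qquad \frac{\log n}{nm}=O(\varepsilon^2),\qquad \frac{nm\varepsilon^2}{2\log(1/m)}\to\Big(\frac{C_1}{C^*}\Big)^{3+d/\delta}\frac{A^2}{\Lambda}.\tag{7}$$

Two lemmas are needed for (4). The first is a case of the relative deviation inequality of Vapnik and Chervonenkis (see [7], Section 5).

**Lemma 1** Let $P_n$ be the empirical measure of $n\ge2$ iid. observations from a distribution $P$ on $R^d$. There is a constant $c_d$ such that, with probability at least $1-n^{-2}$,

$$|P_n(B)-P(B)|\le c_d\Big(\sqrt{P(B)\log n/n}+\log n/n\Big)\tag{8}$$

for every set $B$ which is a closed ball or a difference of two closed balls.

**Lemma 2** For each integer $J\ge1$ there is a continuous, compactly supported density $K$, a nonincreasing function of $|z|$, such that

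$$\int K^2\le1/\Lambda,\qquad\int|z|^\delta K\le1,\qquad\int Kp_{J/j}\ge0\quad(j=1,2,\dots).\tag{9}$$

*Proof.* Each $\psi\in\Psi$ is nonincreasing in $|z|$, and either tends to $-\infty$ or is eventually constant. So $\int\psi_+^2$ is finite exactly when $\psi_+$ has compact support.

Minimize this integral over $\lambda_0,\dots,\lambda_J\ge0$ with $t_j=J/j$. It is lower semicontinuous in $\lambda$. It tends to infinity with $|\lambda|$, since $q$ and the $p_{t_j}$ are positive near $0$. Hence a minimizer $\psi$ exists.

If $\psi'$ is a competitor with finite integral, differentiation along the segment from $\psi$ to $\psi'$ gives $\int\psi_+(\psi'-\psi)\ge0$. Taking $\psi'=\psi+q$ and $\psi'=\psi+p_{t_j}$, we get $\int\psi_+q\ge0$ and $\int\psi_+p_{t_j}\ge0$. Taking $\psi'=1+\mu q$ and letting $\mu\downarrow0$, we get $\int\psi_+\ge\int\psi_+^2\ge\Lambda$. Thus $K=\psi_+/\int\psi_+$ satisfies (9) for $j\le J$. For $j>J$, use $p_t\ge tq$ when $t\le1$. ∎

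Choosing a kernel through an extremal problem follows the optimal recovery method of Donoho [8] and of [6]. Here one kernel has to serve all heights of the density, which is the reason for the family of constraints $p_t$.

Let $C^*<C_1<C$, choose $J$ with $(1+2/J)C_1\le C$, and take $K$ from Lemma 2. Define

$$\Phi_n(x,\theta)=\frac1{nm}\sum_{i=1}^nK\big((\theta/m)^{1/d}(X_i-x)\big),\qquad T_n(x)=\sup\{\theta>0:\Phi_n(x,\theta)\ge1\},\tag{10}$$

with $\sup\emptyset=0$. This is obtained from an M-estimate of scale about $x$, and a uniform $K$ would give (1) up to rounding. Property I is immediate. Property II holds because $\Phi_n$ is nonincreasing in $\theta$. We have

$$\Phi(x,\theta):=E\Phi_n(x,\theta)=\theta^{-1}\int K(z)f\big(x+(m/\theta)^{1/d}z\big)dz,$$

and, with $t=\varepsilon/\theta$,

$$\theta^{-1}\big|f\big(x+(m/\theta)^{1/d}z\big)-f(x)\big|\le t^{1+\gamma}|z|^\delta.\tag{11}$$

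All the estimates below are uniform in $f\in\mathscr F_\delta$, for $n$ large.

The function $K$ is a mixture, by a finite measure, of indicators of balls of bounded radius. On the event (8), the Schwarz inequality therefore gives $|\Phi_n-\Phi|=O(\varepsilon\sqrt\Phi+\varepsilon^2)$ for all $x,\theta$. So on this event, for some constant $c_0$,

$$\Phi(x,\theta)\ge1+c_0\varepsilon\ \Rightarrow\ T_n(x)\ge\theta,\qquad \Phi(x,\theta)\le1-c_0\varepsilon\ \Rightarrow\ T_n(x)\le\theta.\tag{12}$$

Put $\theta_0=1/(2Jc_0)$ and consider two cases.

Case 1. $f(x)\le\theta_0$. Take $\theta=f(x)+(1+1/J)\varepsilon$. Then $t\le1$ and $\theta\le2\theta_0$. By (9) and (11),

$$\Phi\le1-(1+1/J)t+t^{1+\gamma}\le1-t/J\le1-c_0\varepsilon.$$

Hence $T_n(x)\le f(x)+(1+1/J)\varepsilon$.

The bound $T_n(x)\ge f(x)-(1+2/J)\varepsilon$ is trivial unless its right side is positive. In that event choose $\theta=j\varepsilon/J$, $j\ge1$, with $(1+1/J)\varepsilon\le f(x)-\theta\le(1+2/J)\varepsilon$. Then $t=J/j$, and since $f\ge0$,

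$$\Phi\ge\int K\,\big(1+t+t/J-t^{1+\gamma}|z|^\delta\big)_+\ge\Big(1+\frac{t}{J(1+t)}\Big)\int K(1+p_t)\ge1+\frac{\varepsilon}{J(\theta+\varepsilon)}\ge1+c_0\varepsilon.$$

The bound follows from (12).

Case 2. $f(x)>\theta_0$. Take $\theta=f(x)\pm\varepsilon$. By (11), $\Phi=1\mp\varepsilon/\theta+O(\varepsilon^{1+\gamma})$, and $\theta\le A+\varepsilon$. To obtain $|T_n(x)-f(x)|\le\varepsilon$, it is therefore enough to show, for a fixed $\kappa<1$, that

$$|\Phi_n-\Phi|\le\kappa\varepsilon/A+o(\varepsilon)\quad\text{at all these }(x,\theta).\tag{13}$$

Each term $K(\cdot)$ in (10) is bounded and has second moment at most $(1+o(1))m/\Lambda$. By Bernstein's inequality and (7), if $\kappa$ is close to $1$ then for some $c>0$

$$P_f(|\Phi_n-\Phi|>\kappa\varepsilon/A)\le2\exp\Big(-(1+o(1))\frac{\kappa^2\Lambda nm\varepsilon^2}{2A^2}\Big)\le m^{1+c}.$$

Let $\xi=1/\log n$, and take a maximal $\xi m^{1/d}$-separated subset of $\{f>\theta_0\}$. It has $O(\xi^{-d}/m)$ points, since $\int f=1$. Thus (13) holds on this subset with probability tending to one.

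If $x,x'\in\{f>\theta_0\}$ and $|x-x'|\le\xi m^{1/d}$, the corresponding values of $\theta$ differ by at most $\xi$. Corresponding balls in the two mixtures then have a symmetric difference of probability $O(\xi m)$. By (8), the two values of $\Phi_n-\Phi$ differ by $O(\sqrt\xi\,\varepsilon+\varepsilon^2)$. This proves (13), and with it (4).

For (5) we need two further lemmas. Fix an estimate with property II, a point $x_*$ and a level $A_1$. For a density $g$ put

$$H(S)=1\{T(x_*;S)>A_1\},\qquad\pi(g)=P_g(H(S)=1).$$

We regard samples as multisets and write $+$ for their union. If $U,V$ have the same size $j\le n$, write $U\preceq V$ when $H(Z+U)\le H(Z+V)$ for all $Z$ of size $n-j$.

By making two replacements in turn, we see that $U\preceq V$ and $U'\preceq V'$ imply $U+U'\preceq V+V'$, provided the total size is at most $n$. Moreover,

$$H(Z+U)=0\ \text{ and }\ H(Z+V)=1\ \text{ for one }Z\quad\Longrightarrow\quad U\preceq V.\tag{14}$$

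Otherwise $H(Z'+U)=1$ and $H(Z'+V)=0$ for some $Z'$, and exchanging $U$ with $V$ between $Z+U$ and $Z'+V$ would violate (2). This observation is familiar from threshold logic and weighted voting, where the analogue of II is called 2-asummability or 2-trade robustness (Elgot [9], Taylor and Zwicker [10]).

Let $a,b\ge0$ be functions with $\int a=\int b=s\in(0,1]$. Mark each of the indices $1,\dots,n$ independently with probability $s$. For each marked index draw, independently, $U_i$ with density $a/s$ and $V_i$ with density $b/s$. Let $U,V$ be the resulting multisets, and put

$$\beta(a,b)=P(U\not\preceq V).$$

(This event, like those involving $\|T-f\|$, is analytic, hence measurable after completion.) The number $\beta(a,b)$ does not refer to the rest of the sample. It can therefore be bounded under one density and used under another.

**Lemma 3** Let $g,g'$ be densities.

(i) If $g\ge a$ and $g'-g=b-a$, then $\pi(g)-\pi(g')\le\beta(a,b)\le\pi(g)+1-\pi(g')$.

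(ii) Suppose that $a\le Mg$, $b\le Mg'$, and $g'-g=(b-a)/N$ for an integer $N\ge2M$. If $\pi(g)\le\alpha$ and $\pi(g')\ge1-\alpha$, where $\alpha\le1/4$, then

$$\beta(a,b)\le64M\alpha.\tag{15}$$

The point of (15) is that its right side does not depend on $N$.

*Proof.* (i) For each unmarked index draw $Z_i$ with density $(g-a)/(1-s)$. Then $Z+U$ and $Z+V$ are samples from $g$ and $g'$. The first inequality follows from the definition of $\preceq$, and the second from (14).

(ii) Assign the marked indices independently and uniformly to $N$ groups. The additivity of $\preceq$ gives

$$\beta(a,b)\le N\beta(a/N,b/N).\tag{16}$$

Now carry out the construction of (i) for $a'=a/N$ and $b'=b/N$. Put $\eta=M/N\le1/2$, so that $a'\le\eta g$ and $s':=\int a'\le\eta$. Let $Y_i$ record whether $i$ is marked and, if so, the pair $(U_i,V_i)$. Let $X_i=U_i$ for marked $i$, and $X_i=Z_i$ otherwise. If $\varphi\in L^2(g)$ has mean zero, then

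$$E\big(E[\varphi(X_i)\mid Y_i]\big)^2=\int\varphi^2a'+\frac{(\int\varphi a')^2}{1-s'}\le\frac{\int\varphi^2a'}{1-s'}\le2\eta\int\varphi^2g.$$

So conditional expectation fixes constants and has squared norm at most $2\eta\le1$ on functions of mean zero. Its $n$-fold tensor power has the same bound, by the orthogonal decomposition of a function according to the coordinates on which it depends. (This is Witsenhausen's tensorization of maximal correlation [11].) Hence

$$\operatorname{Var}E[H(Z+U)\mid Y]\le2\eta\operatorname{Var}H(Z+U)\le2\eta\alpha.$$

By Chebyshev's inequality, $P(H(Z+U)=1\mid Y)<1/2$ outside an event of probability at most $32\eta\alpha$. The same holds for $P(H(Z+V)=0\mid Y)$. Outside these two events some $Z$ satisfies the hypothesis of (14). Thus $\beta(a',b')\le64\eta\alpha$, and (16) gives (15). ∎

The next lemma is a version of the mixture argument customary in lower bounds for the uniform norm (cf. [6]).

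**Lemma 4** Let $h$ be a bounded function supported in a ball $B$, with $\int h=0$. Let $\eta\to0$ and $W\to\infty$ as $n\to\infty$. Suppose that a density $g_n$ equals $c_n$ on each of $W$ disjoint balls $x_l+\sigma B$, where $c_n\to A_1>0$. Put $g_{n,l}=g_n+A_1\eta\,h((\cdot-x_l)/\sigma)$. If

$$\limsup\frac{nA_1\sigma^d\eta^2\int h^2}{2\log W}<1,\tag{17}$$

then the total variation distance between the laws $W^{-1}\sum_lP_{g_{n,l}}$ and $P_{g_n}$ of the sample tends to zero.

*Proof.* Let $L_l$ be the likelihood ratio of $P_{g_{n,l}}$ to $P_{g_n}$. Given the ball, if any, into which each observation falls, the $L_l$ are independent with mean one under $P_{g_n}$. For independent centered variables and $1<p\le2$, the inequality of von Bahr and Esseen [12] states that $E|\sum Y_l|^p\le2\sum E|Y_l|^p$. Therefore

$$E\Big|W^{-1}\sum_lL_l-1\Big|^p\le4W^{1-p}EL_1^p\le4W^{1-p}\exp\Big((1+o(1))\frac{p(p-1)}2\,nA_1\sigma^d\eta^2\int h^2\Big).$$

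By (17), this tends to zero when $p$ is close to $1$. ∎

Suppose now that (5) is false for some $0<C<C^*$. We restrict $n$ to a subsequence along which (4) holds, and take $C<C_1<C^*$. By (3) and (7), we can choose $A_1<A$, $\kappa>1$ and $\psi\in\Psi$ such that

$$\lim\frac{nm\varepsilon^2}{2\log(1/m)}\cdot\frac{\kappa^2\int\psi_+^2}{A_1^2}<1.\tag{18}$$

The finitely many functions $q,p_{t_j}$ occurring in $\psi$ are negative outside a fixed ball. Hence a slight increase of the coefficients preserves (18). We may thus assume that $\lambda_j=n_j/Q$, $0\le j\le r$, with positive integers $n_j,Q$.

Let $R$ be the radius at which $\psi$ vanishes. For $j\ge1$, let $D_j$ equal $p_{t_j}$ on $|z|\le R$ and keep its boundary value outside. Put

$$D_0(z)=1-\min(|z|,R)^\delta-w(z).$$

Here $w\ge0$ is Lipschitz, has compact support outside $|z|\le R$, and satisfies $\lambda_0\int w=\int\psi_+$. Then

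$$h:=1+\sum_{j=0}^r\lambda_jD_j=\psi_+-\lambda_0w\tag{19}$$

has compact support and integral zero. We take $w$ so flat, and its support so distant, that $[D_0]\le1$ and (18) remains true with $\int h^2$ in place of $\int\psi_+^2$.

Put $M=2+\max_j\|D_j\|$, and call a function $u$ a *profile* if $0\le u\le M$ and $[u]<\infty$.

Since $A_1<A$, there is a density $f_0$ with $[f_0]<1$ which equals $A_1$ on a ball. Inside this ball choose Lipschitz functions $\zeta,\chi$ with disjoint supports, such that $\zeta$ is a density, $0\le\chi\le1$, $\chi=1$ on a ball $B_0$, and $M\|\zeta\|\int\chi\le1/2$. Define $\sigma$ by $A_1\sigma^d=m$. For a point $x_*\in B_0$, which may depend on $n$, put

$$F_u=f_0+A_1\Big(\tilde u-\zeta\int\tilde u\Big),\qquad\tilde u(x)=\chi(x)\Big\{u\Big(\frac{x-x_*}\sigma\Big)-1\Big\}.\tag{20}$$

For every profile, $F_u$ is a density, and it depends affinely on $u$. We abbreviate $\pi(F_u)$ to $\pi_u$, and establish two facts about profiles not depending on $n$.

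**a.** *If $u(0)\ne1$ and $[u]\le|u(0)-1|^{1+\gamma}$, then $\pi_u\to1$ when $u(0)>1$, and $\pi_u\to0$ when $u(0)<1$.*

Choose $\theta$ with $C/C_1<\theta|u(0)-1|<1$. Put $s=\theta\varepsilon/A_1$, and consider the dilated density $f(y)=sF_u(x_*+s^{1/d}y)$. By (7),

$$[f]\le s^{1+\gamma}\big(A_1\sigma^{-\delta}[u]+O(1)\big)=\theta^{1+\gamma}[u]+o(1),$$

so $f\in\mathscr F_\delta$ for $n$ large. Property I gives $\pi_u=P_f(T_n(0)>\theta\varepsilon)$. The number $f(0)-\theta\varepsilon=\theta\varepsilon(u(0)-1)$ exceeds $C\rho_n$ in absolute value, so the assertion follows from (4).

**b.** *Let $t>0$, and let $e=0$ or $e=\kappa h$. If $u$ and $u'=u+t(1-e)$ are profiles, then $\pi_u(1-\pi_{u'})\to0$. For $e=0$ this holds for every choice of $x_*$. For $e=\kappa h$ it holds for a suitable choice, depending on $t$ and $n$ but not on $u$.*

Let $N=\lfloor tA_1/(2\varepsilon)\rfloor$ and $\eta=t/(2N)$, so that $A_1\eta\ge\varepsilon$ and $A_1\eta\sim\varepsilon$. The densities $F_{1\mp\eta}$ do not depend on $x_*$, belong to $\mathscr F_\delta$ for $n$ large, and equal $A_1(1\mp\eta)$ on $B_0$. By (4), with probability tending to one, $T_n\le A_1$ throughout $B_0$ under the first, and $T_n>A_1$ throughout $B_0$ under the second.

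Put $g=F_{1-\eta(1-e)}$ and $g'=F_{1+\eta(1-e)}$. For $e=0$ we have just shown that

$$\pi(g)+1-\pi(g')\to0.\tag{21}$$

For $e=\kappa h$, let $B$ be a centered ball containing the support of $h$, and place $W\asymp1/m$ disjoint balls $x_l+\sigma B$ in $B_0$. When $x_*=x_l$, the densities $g,g'$ are $F_{1\mp\eta}\pm A_1\eta\,e((\cdot-x_l)/\sigma)$. Lemma 4 applies by (18). It shows that the left side of (21), averaged over $l$, tends to zero. So (21) holds if $x_*$ is the best of the points $x_l$.

Now $g'-g=(F_{u'}-F_u)/N$. Also $F_u\le2Mg$ and $F_{u'}\le2Mg'$ for $n$ large. By Lemma 3(ii), $\beta(F_u,F_{u'})\to0$. For this pair every index is marked, so $\beta(F_u,F_{u'})=\pi_u(1-\pi_{u'})$. This proves b.

Choose $\tau\in(0,1)$ and an integer $L$ such that

$$\tau\Big(1+2\sum n_j\Big)<Q(1-1/\kappa),\qquad L\ge2Q+2+2\sum n_j(\|D_j\|+2).\tag{22}$$

Fix $x_*$ as in b for $t=Q/(\kappa L)$. Only finitely many profiles occur below. Passing to a further subsequence, we may assume that $\bar\pi_u=\lim\pi_u$ exists for each of them. Put $E_j=(D_j+2\tau)/L$. We claim that

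$$\bar\pi_{u+E_j}\ge\bar\pi_u\quad\text{whenever }u\text{ and }u+E_j\text{ are such profiles}.\tag{23}$$

Consider $u_i=u_0+i(D_j+\tau)/L$, $0\le i\le L$, where $u_0=1-\tau$ if $j\ge1$, and $u_0=1-D_0$ if $j=0$. Then $u_L$ is $1+D_j$ or $1+\tau$, respectively. All the $u_i$ are profiles. We have $D_j(0)=t_j$ and $[D_j]\le t_j^{1+\gamma}$ for $j\ge1$, while $D_0(0)=1$ and $[D_0]\le1$. So a gives $\bar\pi_{u_0}=0$ and $\bar\pi_{u_L}=1$.

Let $i$ be the last index with $\bar\pi_{u_i}=0$. Then $\bar\pi_{u_{i+1}}>0$. Since $u_i+E_j=u_{i+1}+\tau/L$, fact b with $e=0$ gives $\bar\pi_{u_i+E_j}=1$.

The difference $F_{u+E_j}-F_u$ does not depend on $u$. Let $b$ and $a$ be its positive and negative parts. The second inequality of Lemma 3(i), used at $u_i$, gives $\beta(a,b)\to0$. The first, used at $u$, then gives (23).

Start from the constant $1+\tau/L$, for which $\bar\pi=1$ by a, and add each $E_j$ exactly $n_j$ times. By (22), all the partial sums lie between $1/2$ and $3/2$. By (19) and (23), we arrive at

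$$u=1+L^{-1}\Big\{\tau\Big(1+2\sum n_j\Big)+Q(h-1)\Big\},\qquad\bar\pi_u=1.$$

Fact b now gives $\bar\pi_{u'}=1$ for

$$u'=u+t(1-\kappa h)=1+L^{-1}\Big\{\tau\Big(1+2\sum n_j\Big)-Q(1-1/\kappa)\Big\}.$$

But by (22), $u'$ is a constant in $(0,1)$, so $\bar\pi_{u'}=0$ by a. This contradiction proves (5).

It remains to compute $\Lambda$ for $d=\delta=1$, where $A=1$ and $C^*=\Lambda^{-1/4}$. Put $s_0=14/25$, $s_1=19/5$, and

$$K(z)=\begin{cases}(1+4|z|)^{-3/2},&|z|\le s_0,\\[2pt](5/9)^5(s_1-|z|)_+,&|z|>s_0.\end{cases}\tag{24}$$

This function is continuous, and direct integration gives

$$\int K=\int|z|K=1,\qquad\int K^2=\frac14+\frac5{12}\Big(\frac59\Big)^4=\frac{5702}{19683}.$$

On $(s_0,\infty)$, the function $K(z)-(1+4z)^{-3/2}$ has integral zero and changes sign once, from plus to minus. Hence $\int_{|z|>s}K\le(1+4s)^{-1/2}$, with equality for $s\le s_0$.

Write $s=\theta(1+\theta)$ with $\theta>0$. Integrating the last inequality gives $\int\min(|z|,s)K\le\theta$. Also

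$$\theta^2p_{1/\theta}(z)=\theta-\min(|z|,s)=(s-|z|)_+-\theta^2.\tag{25}$$

Thus $\int Kp_{1/\theta}\ge0$, with equality for $s\le s_0$, and $\int Kq=0$. So (6) applies.

Conversely, $K$ is convex on $(0,\infty)$. Its second derivative there is a finite measure $\nu$ carried by $(0,s_0]\cup\{s_1\}$. Hence $K=\psi^*_+$, where

$$\psi^*(z)=\nu\{s_1\}(s_1-|z|)+\int_{(0,s_0]}(s-|z|)_+\,\nu(ds)=c+\nu\{s_1\}\,q(z)+\int_{(0,s_0]}\theta^2p_{1/\theta}(z)\,\nu(ds)$$

for a constant $c$, by (25). Integration against $K$ shows that $c=\int K^2$. By discretizing $\nu$, we see that $\psi^*/c$ is a uniform limit of members of $\Psi$, whose positive parts are supported in a fixed interval. Therefore $\Lambda\le\int(K/c)^2=1/c$. So $\Lambda=19683/5702$, and Theorem 1 is proved. ∎

**Proof of Theorem 2** For $f,g\in\mathscr F_\delta$, the integral $\int|f-g|$ is at least a constant times $\|f-g\|^{1+d/\delta}$. Hence $L^1$ convergence in $\mathscr F_\delta$ implies uniform convergence, and $\mathscr F_\delta$ is complete.

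Put $\alpha=1/400$. For constants $c_j>0$ to be chosen below, the sets

$$\mathscr E_{j,k}=\{f\in\mathscr F_\delta:\ \|f\|\ge1/j,\ \ P_f(\|T_n-f\|>c_j\rho_n)\le\alpha\text{ for all }n\ge k\}$$

are closed. It suffices to show that they have no interior points.

Compactly supported densities $f_0$ with $[f_0]<1$, which equal their maximum on a ball, are dense in $\mathscr F_\delta$. Indeed, given $f$, take $f_1=\min\{(f-\tau)_+,\|f\|-2\tau\}$ and $f_0(x)=f_1((\int f_1)^{1/d}x)$, and let $\tau\downarrow0$. Suppose, then, that such an $f_0$ is interior to $\mathscr E_{j,k}$, and equals $A_1\ge1/j$ near $x_0$.

Fix a compactly supported Lipschitz function $\varphi$ with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=1$ on the unit ball. Fix $\Gamma$ with $8^{1+\gamma}\Gamma^{-\gamma}[\varphi]\le1$. Take $C_1=c_j$ in (7), and put

$$\xi=1/\log n,\qquad A_1\sigma^d=\Gamma m,\qquad N=\lfloor A_1/(8\varepsilon)\rfloor,\qquad\eta=1/(4N),$$

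$$\varphi_0(x)=\varphi\Big(\frac{x-x_0}\xi\Big),\qquad D(x)=\varphi_0(x)-2\varphi\Big(\frac{x-x_*}\sigma\Big).$$

Here $x_*$ is the center of one of $W\asymp(\xi/\sigma)^d$ disjoint balls in $|x-x_0|\le\xi$, each large enough to carry the second term of $D$. Thus $|D|\le3$, $\int D=0$, $D(x_*)=-1$, and $\log W\sim\log(1/m)$.

For $n$ large, the densities $f_0\mp A_1\eta\varphi_0$ belong to $\mathscr E_{j,k}$, and $A_1\eta\ge2\varepsilon$. By (7), the left side of (17) for $h=\pm2\varphi$ is at most a constant, depending only on $d,\delta,\varphi,\Gamma$, times $j^2c_j^{3+d/\delta}$. Choose $c_j$ so that this is less than $1$.

Put $g=f_0-A_1\eta D$ and $g'=f_0+A_1\eta D$. As in the derivation of (21), Lemma 4 provides, for $n$ large, a choice of $x_*$ with $\pi(g)+1-\pi(g')\le3\alpha$. Let $b$ and $a$ be the positive and negative parts of $A_1D/2$. Lemma 3(ii), with $M=2$, gives

$$\beta(a,b)\le384\alpha.\tag{26}$$

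Next let $\chi(x)=\chi_0((x-x_0)/\xi)$, where $\chi_0\ge0$ is a fixed compactly supported Lipschitz function equal to $1$ on the support of $\varphi$. Put $\mu=A_1\int\chi$ and $s=8\varepsilon/A_1$, and define

$$f_\pm(y)=(1-\mu)f_0(y)+sA_1\,(\chi\pm D/4)\big(x_*+s^{1/d}(y-y_*)\big).$$

The point $y_*$ is taken so far away that the two terms have disjoint supports. Both terms are nonnegative, so their sum equals their maximum. By the choice of $\Gamma$, the second has seminorm at most $1/2+o(1)$. Hence $f_\pm\in\mathscr F_\delta$. Since $\mu\to0$, they belong to $\mathscr E_{j,k}$ for $n$ large. Also $f_-(y_*)=10\varepsilon$ and $f_+(y_*)=6\varepsilon$.

Let $g_\pm$ be the density of $x_*+s^{1/d}(Y-y_*)$ when $Y$ has density $f_\pm$. Then $g_+-g_-=b-a$, and so $g_-\ge a$. By property I, $\pi(g_\pm)=P_{f_\pm}(T_n(y_*)>8\varepsilon)$. Lemma 3(i) gives

$$\beta(a,b)\ge\pi(g_-)-\pi(g_+)\ge1-2\alpha.$$

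This contradicts (26), because $386\alpha<1$. ∎

**Proof of Theorem 3** Write $B(x,r)$ for the closed ball, and put $r_0=(\log n/n)^{1/(d+2\delta)}$. On the event (8), for a constant $c$ depending only on $d,\delta$, we have for all $x$ and $r$

$$|P_n(B(x,r))-v_dr^df(x)|\le\Delta(r):=c\,v_d\max(r,r_0)^{d+\delta}.\tag{27}$$

Let $e=2cr_0^\delta$. Define $T_n(x)$ as the infimum of $s^d(\theta+e)$ over all $s>0$, $\theta\ge0$ such that

$$P_n(B(x,r/s))\le v_dr^d\theta+\Delta(r)\quad\text{for all }r>0.\tag{28}$$

Rational $s,\theta,r$ suffice, so $T_n$ is Borel. Property I follows by rescaling $s$.

Replacing an observation by one at least as far from $x$ preserves (28), and so cannot increase $T_n(x)$. In an exchange of single observations this happens to one of the two samples. Hence (2) holds for such exchanges.

Assume (27). The pair $s=1$, $\theta=f(x)$ satisfies (28), so $T_n(x)\le f(x)+e$. For any pair satisfying (28), take $r=r_0\min(1,s)$. Then both $r$ and $r/s$ are at most $r_0$, and (27), (28) give

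$$f(x)\le s^d\theta+e\max(1,s)^d\le s^d(\theta+e)+e.$$

Thus $\|T_n-f\|\le e$. The Borel–Cantelli lemma completes the proof. ∎

**Remark.** For completeness we derive the known bound $O(\rho_n)$ for (1). Take $k=\lceil\rho_n^{-2}\log n\rceil$, so that $k/n\asymp\rho_n^{1+d/\delta}$. On the event (8), the ball $B(x,a_n(x))$ has probability $(k/n)(1+O(\rho_n))$. If $a_n(x)^\delta\le\rho_n$, this gives $\hat f_n(x)=f(x)+O(\rho_n)$. Otherwise both $\hat f_n(x)$ and the mean of $f$ over $B(x,\rho_n^{1/\delta})$ are $O(\rho_n)$, and hence so is $f(x)$. By Theorem 1, the estimate (1) is therefore minimax on $\mathscr F_\delta$, up to a constant factor, among all estimates with properties I and II.

## 具有交换性质的同变密度估计的极小极大速度

**中文摘要**

设 $0<\delta\le1$，$\mathscr F_\delta$ 为 $R^d$ 上满足 $|f(x)-f(y)|\le|x-y|^\delta$ 的密度全体，$\rho_n=(\log n/n)^{\delta/(d+3\delta)}$。最近邻密度估计有两条性质：(I) 平移与刻度同变；(II) 两个等容量样本互换部分观测值后，两个新估计值不会同时大于两个原估计值。本文证明：在具有这两条性质的全部估计中，$\mathscr F_\delta$ 上一致误差的极小极大速度恰为 $\rho_n$，并求出依概率意义下的精确常数；当 $d=\delta=1$ 时，该常数为 $(5702/19683)^{1/4}$。对任一列这样的估计，除 $\mathscr F_\delta$ 的一个第一纲子集外，误差都不是 $o(\rho_n)$。若去掉 (I)，或只对单个观测值的互换要求 (II)，则可达到核估计的速度 $(\log n/n)^{\delta/(d+2\delta)}$。
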